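# Marginal Homogeneity in Quasi-Symmetric Graphical Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** By a theorem of Caussinus, quasi-symmetry and marginal homogeneity together amount to symmetry. We ask which symmetries marginal homogeneity produces in a quasi-symmetric graphical model whose variables share $I$ categories. Two marginal tables are forced to agree when the coloured subgraphs spanned by the paths between their variables are isomorphic, in a sense that respects the parameter constraints. The converse holds when $I$ exceeds the number of nodes of each subgraph by at least two. We determine the graphs for which Caussinus's theorem remains true: among all graphs when $I$ exceeds the largest block size by at least two, and among decomposable graphs for every $I\ge3$. Deciding whether two tables are forced to agree for all $I$ is equivalent to graph isomorphism, whereas for each fixed $I\ge2$ it is coNP-hard.

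*Key words:* blocks, coloured graphs, graph isomorphism, homologous variables, marginal homogeneity, quasi-symmetry

## 1. Introduction

When several responses are recorded on one categorical scale, a basic question is whether they have the same distribution. The quasi-symmetric (QS) model owes much of its importance to its link with this hypothesis of marginal homogeneity (MH). Caussinus (1966) showed that a square table is symmetric exactly when it satisfies both QS and MH. Bishop *et al.* (1975) and Bhapkar & Darroch (1990) extended the result to multiway tables; see Tomizawa & Tahata (2007) for a review. Later variants change the notion of quasi-symmetry (Kateri *et al.*, 2015) or of homogeneity (Nakamura *et al.*, 2025). In these results all the variables play the same role.

The QS graphical models of Gottard *et al.* (2011) remove that restriction. Missing edges of a graph encode conditional independence, and colours encode symmetry and equality of interactions. Those authors study decomposition and collapsibility, but not marginal homogeneity.

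To see what can happen, consider three variables with a common distribution on three categories. If the graph is a path with a red edge 12 and a blue edge 23, the tables of $(X_1,X_2)$ and $(X_2,X_3)$ must both be symmetric, although the coloured graph has no symmetry. If a green edge 13 is added, every interaction is still a symmetric array, but none of the two-way tables need be symmetric. Which marginal tables, then, does MH force to be symmetric or equal? For which graphs does Caussinus's theorem survive? Does the number of categories matter?

We show that, with enough categories, the forced equalities are exactly those given by isomorphisms between certain unions of blocks of the graph (theorem 1). This yields a graphical form of Caussinus's theorem, which for decomposable graphs is exact as soon as there are three categories (theorem 2). For general graphs no fixed number of categories is enough. The number at which an equality first fails can encode the chromatic number of an arbitrary graph (theorem 3).

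The closest related question concerns the coloured Gaussian models of Højsgaard & Lauritzen (2008). Davies & Marigliano (2020) studied which equalities between covariances come from graph automorphisms. They settled some families and found equalities that do not arise in this way, and Göbel & Misra (2025) found such equalities in coloured cycles. Theorem 1 covers all graphs and margins of all orders in the discrete setting.

Our proofs draw on three ideas from elsewhere. The first is the recovery of a graph from homomorphism counts (Lovász, 1967; Markström, 2014, lemma 5.1). The second is the cancellation of diagrams with cut nodes in density expansions (Mayer & Montroll, 1941; Kuna & Tsagkarogiannis, 2018). The third is the parity gadget of Cai *et al.* (1992).

Section 2 introduces the models. Section 3 characterizes the forced equalities, and section 4 treats Caussinus's theorem. Section 5 concerns a fixed number of categories. Section 6 gives examples and section 7 concludes. Graph-theoretic facts are collected in the appendix.

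## 2. Marginally homogeneous QS graphical models

### 2.1. The models

Let $X_v$, $v\in V$, take values in a common set of $I\ge2$ categories. Let $G$ be a graph on $V$ in which each edge is either black or coloured. Black does not count as a colour. A complete set of at least two nodes is *monochrome* if all its edges have one colour. A triangle is *mixed* if it has a coloured edge but is not monochrome.

The model $\mathcal M^{\rm QS}(G)$ of Gottard *et al.* (2011, definition 1) consists of the positive distributions

$$\log p(x)=\sum_{c\ \text{complete}}\lambda^c(x_c),$$

where each array $\lambda^c$ sums to zero over each index, and

- (Q1) $\lambda^c$ is symmetric in $x_v,x_w$ whenever $c$ contains the coloured edge $vw$;
- (Q2) monochrome sets of the same colour and size have the same array.

Let $\mathcal M^{\rm MH}(G)$ be the submodel in which all the $X_v$ have the same distribution $\pi$. Write $\lambda=(\lambda^c:|c|\ge2)$ for the interactions.

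We use the mixed parametrization of a regular exponential family (Barndorff-Nielsen, 1978). For every $\lambda$ and every positive $\pi$, exactly one choice of main effects makes all one-way margins equal to $\pi$, and this choice is analytic in $(\lambda,\pi)$. Thus $(\lambda,\pi)$ parametrizes $\mathcal M^{\rm MH}(G)$.

For a list $a=(a_1,\dots,a_k)$ of distinct nodes, $p_a$ denotes the table of $(X_{a_1},\dots,X_{a_k})$. An equality $p_a=p_b$ is *forced* if it holds throughout $\mathcal M^{\rm MH}(G)$. Symmetry of a two-way table is the case $a=(u,v)$, $b=(v,u)$.

### 2.2. Hulls and admissible isomorphisms

**Definition 1.** *The hull of $a$ is the subgraph induced by the nodes of $a$ and all nodes on paths joining two of them.*

Paths do not repeat nodes. In particular, the hull of an edge is the block containing it.

**Definition 2.** *An isomorphism between two induced subgraphs of $G$ is admissible if it maps each coloured edge to an edge of the same colour, fixes both ends of each black edge, and maps each mixed triangle onto itself.*

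The last two conditions reflect the fact that black edges and mixed triangles carry parameters shared with no other set.

**Lemma 1.** *An admissible isomorphism $\phi$ carries $\lambda^c$ to $\lambda^{\phi(c)}$ for every complete set $c$ in its domain with $|c|\ge2$.*

*Proof.* For monochrome $c$ this follows from (Q1) and (Q2), so suppose that $c$ is not monochrome. If the coloured edges in $c$ do not connect $c$, every node of $c$ lies on a black edge in $c$, and $\phi$ is the identity on $c$.

If they do connect $c$, then $\lambda^c$ is fully symmetric (Gottard *et al.*, 2011, proposition 1), and it suffices to show that $\phi(c)=c$. Let $v\in c$ and take a coloured edge $vw$ in $c$. Suppose that no triangle in $c$ through $v$ is mixed. Then all edges of $c$ at $v$ have the colour of $vw$, and hence so do all other edges of $c$, a contradiction. So $v$ lies in a mixed triangle in $c$, and $\phi(v)\in c$. ∎

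**Lemma 2.** *Let $F$ be an induced subgraph such that every component of $G-F$ has at most one neighbour in $F$. If $p\in\mathcal M^{\rm MH}(G)$ has parameters $(\lambda,\pi)$, its margin on $F$ is the member of $\mathcal M^{\rm MH}(F)$ with the same $\pi$ and the same interactions $\lambda^c$, $c\subseteq F$.*

*Proof.* Summing over the variables of one component gives a factor that depends on at most one variable of $F$. This changes only the constant and main effects. The one-way margins remain equal to $\pi$. ∎

## 3. Equalities forced by marginal homogeneity

**Theorem 1.** *Let $a$ and $b$ be lists of the same length whose hulls have at most $N$ nodes each.*

(i) *If an admissible isomorphism between the hulls takes $a$ to $b$, then $p_a=p_b$ is forced for every $I\ge2$.*

(ii) *If there is no such isomorphism and $I\ge N+2$, then $p_a\ne p_b$ for Lebesgue almost all $(\lambda,\pi)$.*

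*Proof.* (i) By (A1) of the appendix, lemma 2 applies to both hulls. By lemma 1, the isomorphism matches the interactions of the two hull margins. It also matches their one-way margins, so the two distributions coincide.

(ii) By analyticity, it suffices to assume that $p_a=p_b$ is forced and to find an isomorphism. Interchanging $a$ and $b$ if necessary, assume that the hull $F$ of $a$ has at least as many nodes plus edges as the hull of $b$. We construct a family of distributions for which one Taylor coefficient of $p_b$ counts copies of $F$.

*Step 1: the interactions.* Name one category $0$, and name one further category after each node of $F$. Call the remaining categories *spare*; there is at least one. Let $\mathcal C$ be the set of edges and mixed triangles of $F$, and take a small real parameter $f_c$ for each $c\in\mathcal C$. Define weights on the non-spare categories as follows.

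- For a coloured edge $vw$ of $G$, put $W_{vw}(i,j)=1+f_{ij}$ if $ij$ is an edge of $F$ of that colour.
- For a black edge $vw$ of $F$, put $W_{vw}(x_v,x_w)=1+f_{vw}$ if $x_v=v$ and $x_w=w$.
- For a mixed triangle $c$ of $F$, put $W_c(x_c)=1+f_c$ if $x_c$ is a permutation of $c$.

All other weights equal 1. The arrays $\log W_c$ satisfy (Q1) and (Q2).

A vector on the non-spare categories extends to a zero-sum vector by placing minus its sum in one fixed spare category and zero in the others. Apply this linear map in each index of $\log W_c$. The resulting arrays $\lambda^c$ sum to zero over each index, satisfy (Q1) and (Q2), and vanish when any index is $0$. From now on, $W_c=\exp\lambda^c$.

*Step 2: the main effects.* Write

$$p(x)=Z^{-1}\prod_{v:\,x_v\ne0}z_{v,x_v}\prod_cW_c(x_c),$$

and put $Z_{vi}=\partial Z/\partial z_{vi}$. Both $Z$ and $Z_{vi}$ equal 1 at $z=0$. The conditions $P(X_v=i)=\varepsilon_i$, for $v\in V$ and $i\ne0$, read

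$$z_{vi}=\varepsilon_i\,y_{vi},\qquad y_{vi}=Z/Z_{vi}.\tag{1}$$

By the implicit function theorem, (1) has an analytic solution near $(\varepsilon,f)=0$. For small positive $\varepsilon$ it is positive and gives a member of $\mathcal M^{\rm MH}(G)$. Hence $p_a=p_b$ holds as an identity of power series. In this identity set $\varepsilon_i=0$ for the spare categories, which removes them from all sums.

Call a monomial in $(\varepsilon,f)$ *closed* if, whenever it contains $f_c$, it contains $\varepsilon_j$ for all $j\in c$. Call it *$i$-closed* if this holds for all $j\in c\setminus\{i\}$. We claim that

$$\text{all monomials of }Z^{-1}\text{ are closed, and all monomials of }y_{vi}\text{ are }i\text{-closed}.\tag{2}$$

To see this, iterate (1) from $z=0$. Each iteration determines one more degree in $\varepsilon$. Suppose that every monomial of each current $z_{vj}$ is closed and contains $\varepsilon_j$. A weight contributes $f_c$ only in configurations that use every category in $c$. So the monomials of $Z$ are closed and those of $Z_{vi}$ are $i$-closed. Both properties pass to products, and to reciprocals of series with constant term 1. The next iterate $\varepsilon_iZ/Z_{vi}$ therefore satisfies the induction hypothesis, which proves (2).

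*Step 3: a coefficient.* Consider the cell of $p_b$ in which $X_{b_r}$ takes the category $a_r$ for each $r$. Its probability is

$$Z^{-1}\sum_{x:\,x_b=a}\ \prod_{v:\,x_v\ne0}\varepsilon_{x_v}y_{v,x_v}\prod_cW_c(x_c).\tag{3}$$

We compute the coefficient in (3) of the square-free monomial

$$\prod_{i\in F}\varepsilon_i\prod_{c\in\mathcal C}f_c.$$

A contribution consists of a configuration $x$ and one monomial from each of $Z^{-1}$, the $y_{v,x_v}$ and the $W_c$. Each $\varepsilon_j$ must be supplied exactly once, either by $x$ itself or by one of the chosen monomials.

Suppose that the monomial chosen from $y_{vi}$, where $i=x_v$, is not constant. Let $S$ be the set of $j$ for which it contains $\varepsilon_j$. By (2), $S$ is non-empty. It contains no category used by $x$, so it is disjoint from $a$. By (A2), $S$ has at least two neighbours in $F\setminus S$. Hence $F$ has an edge $jk$ with $j\in S$ and $k\notin S\cup\{i\}$. No factor can supply $f_{jk}$:

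- the monomial chosen from $y_{vi}$ is $i$-closed and lacks $\varepsilon_k$;
- a weight $W_c$ would require $x$ to use the category $j$;
- by (2), a monomial from $Z^{-1}$ or from another $y_{w,x_w}$ would contain a second $\varepsilon_j$, because $j\ne x_w$.

So the monomial chosen from $y_{vi}$ is constant. The same argument, with no exceptional node $i$, applies to $Z^{-1}$.

It follows that $x$ uses each category $i\in F$ at exactly one node $\psi(i)$, and that all the $f_c$ come from the weights. The coefficient is therefore the number of injections $\psi:F\to V$ that take $a$ to $b$, map coloured edges to edges of the same colour, fix the ends of black edges, and map mixed triangles onto themselves.

*Step 4: the isomorphism.* With $a$ in place of $b$, the coefficient is positive, since it counts the identity map. As $p_a=p_b$, an injection $\psi$ also exists for $b$. It maps paths between nodes of $a$ to paths between nodes of $b$, so it embeds $F$ in the hull of $b$. By the choice of $F$, it is onto both the nodes and the edges of that hull. Hence it is an admissible isomorphism. ∎

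**Corollary 1.** *Given $G$, $a$ and $b$, deciding whether $p_a=p_b$ is forced for all $I$ is polynomial-time equivalent to graph isomorphism.*

*Proof.* Label each node of each hull with its position in the list, if any, and with the mixed triangles of that hull that contain it. If the node lies on a black edge of that hull, add its own name. The isomorphisms in theorem 1 are those that preserve these labels and the edge colours. Isomorphism of graphs with node and edge labels reduces to ordinary graph isomorphism.

Conversely, given two graphs, add to each a pair of adjacent nodes joined to all its nodes. Let $G$ be the disjoint union with all edges red, and let $a$ and $b$ be the added pairs. The hulls are the two components, so the equality is forced for all $I$ exactly when the given graphs are isomorphic. ∎

## 4. Caussinus's theorem for coloured graphs

### 4.1. The symmetry model

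The graphical counterpart of complete symmetry places the constraints on marginal tables instead of interactions.

**Definition 3.** *The symmetry model $\mathcal M^{\rm S}(G)$ consists of the positive, marginally homogeneous distributions in the ordinary graphical model of $G$ such that $p_a=p_b$ whenever $a$ and $b$ list, in any order, monochrome sets of the same colour and size.*

For a complete graph of one colour, this is the complete symmetry model, and the classical theorem states that

$$\mathcal M^{\rm S}(G)=\mathcal M^{\rm MH}(G).\tag{4}$$

**Definition 4.** *$G$ is block-symmetric if every bijection between two monochrome sets of the same colour, possibly the same set, extends to an admissible isomorphism between their blocks.*

### 4.2. Weak interactions

The following expansion holds for any $I$. Let the interactions sum to $\theta L(x)$, with $\theta$ small. Then

$$p(x)\propto e^{\theta L(x)}\prod_vh_v(x_v),$$

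where the $h_v$ are probability vectors with $h_v=\pi+O(\theta)$. Write $\doteq$ for equality up to a function of $i$ plus a function of $j$. The cumulant expansion gives

$$\log p_{uv}(i,j)\doteq\theta\,{\rm E}L+\tfrac12\theta^2\,{\rm var}\,L+O(\theta^3),\tag{5}$$

where $x_u=i$, $x_v=j$, and the other variables are independent with laws $h_w$.

Suppose that $L$ is a sum of two-factor terms $J_{ww'}$. Then the only part of the variance that involves both $i$ and $j$ comes from the common neighbours $k$ of $u$ and $v$, so

$$\log p_{uv}(i,j)\doteq\theta J_{uv}(i,j)+\theta^2\sum_k{\rm cov}_\pi\{J_{uk}(i,X),J_{kv}(X,j)\}+O(\theta^3).\tag{6}$$

### 4.3. The characterization

**Theorem 2.**

(i) *If $G$ is block-symmetric, then (4) holds for every $I\ge2$.*

(ii) *If (4) holds for some $I\ge N+2$, where $N$ is the largest number of nodes in a block, then $G$ is block-symmetric.*

(iii) *Suppose that $G$, with colours ignored, is decomposable, and fix $I\ge3$. Then (4) holds if and only if every block with a coloured edge is complete and monochrome, and blocks of the same colour have the same size.*

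*Proof.* (i) Theorem 1(i) and (A3) give $\mathcal M^{\rm MH}(G)\subseteq\mathcal M^{\rm S}(G)$.

For the reverse inclusion, we first show that $G$ has no mixed triangle. Suppose that $uvk$ is mixed and $uv$ is coloured. The reversal of $uv$ extends to an admissible map, which must fix $k$. So $uk$ and $vk$ share a colour. Reversing $uk$ then shows that $uv$ has that colour too, a contradiction. As in the proof of lemma 1, it follows that every complete set of at least two nodes is monochrome or entirely black.

Let $p\in\mathcal M^{\rm S}(G)$. Since $p$ is positive, some $q\in\mathcal M^{\rm QS}(G)$ gives the sufficient statistics of that model the same expectations as $p$. In particular $q$ has the same one-way margins, so $q\in\mathcal M^{\rm MH}(G)\subseteq\mathcal M^{\rm S}(G)$.

Let $c$ be complete and let $\xi$ be an array on $c$ that sums to zero over each index. We claim that ${\rm E}_p\xi(X_c)={\rm E}_q\xi(X_c)$. If $c$ is a single node or entirely black, $\xi(X_c)$ is one of the matched statistics. If $c$ is monochrome, both $p_c$ and $q_c$ are symmetric, so we may take $\xi$ symmetric. Then $\sum_{c'}\xi(X_{c'})$ is a matched statistic, where $c'$ ranges over the monochrome sets with the colour and size of $c$. Its summands have a common expectation under $p$, and likewise under $q$, which proves the claim.

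Thus $p$ and $q$ belong to the ordinary graphical model and have the same mean parameters in it. Hence $p=q$.

(ii) Apply theorem 1(ii) and (A3) to each equality in definition 3.

(iii) The stated condition implies block-symmetry, so it is sufficient. Conversely, assume (4). Let $g$ and $g'$ denote non-zero vectors on the categories that sum to zero.

Suppose that $T$ is a mixed triangle. Take $L=\prod_{v\in T}g(x_v)$, and choose $\pi$ with ${\rm E}_\pi g\ne0$. By (5), the two variables on each edge of $T$ are dependent for small $\theta\neq0$. Those on any other edge are independent. Since edges of one colour have equal tables, no colour of $T$ occurs outside $T$.

Name the nodes of $T$ so that $uv$ is coloured and $uk,kv$ do not share a colour. This is possible: start from any coloured edge, and if the other two share a colour, use one of them instead. Put $J_{uk}=g\otimes g$ and $J_{kv}=g'\otimes g'$. Give $J_{uv}$ the value required by its colour, or zero if none is required, and set all other interactions to zero. As $I\ge3$, we can take $g$ and $g'$ linearly independent with ${\rm cov}_\pi(g,g')\ne0$. The second-order term in (6) is then a non-zero multiple of $g\otimes g'$. So $p_{uv}$ is not symmetric for small $\theta\ne0$, contrary to (4).

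Hence there are no mixed triangles. By (A4), a block with a coloured edge has all its edges of that colour.

Now put $J=g\otimes g$ on every edge. If the edge $uv$ lies in $t_{uv}$ triangles, (6) gives

$$\log p_{uv}(i,j)\doteq(\theta+\theta^2t_{uv}\,{\rm var}_\pi g)\,g(i)g(j)+O(\theta^3).\tag{7}$$

So $t_{uv}$ has a constant value $t$ on each colour class. In a block of that colour, take a node whose neighbours in the block form a complete set, as provided by (A4). Together with these neighbours it forms a complete set $Q$ of $t+2$ nodes. Every edge of $Q$ lies in $t$ triangles inside $Q$, and therefore in no others. By (A4) again, $Q$ is the whole block. ∎

## 5. A fixed number of categories

Theorem 2(iii) might suggest that three categories always suffice in theorem 1. In fact no fixed number does. Let $\chi(H)$ denote the chromatic number of a graph $H$.

**Theorem 3.** *Let $H$ be a graph with $n$ nodes and $\ell\ge1$ edges. The following triangle-free graphs, with no black edges, can be constructed from $H$ in polynomial time.*

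(i) *A graph of one colour, with $2n+12\ell+2$ nodes and two ordered edges $e,e'$, such that for every $I\ge2$ the equality $p_e=p_{e'}$ is forced if and only if $\chi(H)>I^2-I+1$.*

(ii) *A graph of two colours, with two nodes $u,v$, such that for every $I\ge3$ symmetry of $p_{uv}$ is forced if and only if $\chi(H)>I^2-I+1$.*

*Proof.* (i) *Step 1: the graph.* List every edge of $H$ twice with the same orientation, as $s_jt_j$ for $j=1,\dots,m$, where $m=2\ell$. Superscripts are taken modulo 2. The graph $G_H$ has

- two *terminals* $s^0,s^1$ for each node $s$ of $H$;
- a *wire* consisting of two nodes $u_j^0,u_j^1$, for each $j=0,\dots,m$;
- a *gate* consisting of four nodes $v_j^{\alpha\beta}$, for each $j=1,\dots,m$.

Join $v_j^{\alpha\beta}$ to the four nodes

$$u_{j-1}^\alpha,\qquad u_j^\beta,\qquad s_j^{\alpha+\beta},\qquad t_j^{\alpha+\beta+1}.$$

Add the four *closing edges* $u_0^\alpha u_m^\beta$. Since $m\ge2$, there are no triangles. Put $e=(u_0^0,u_m^0)$ and $e'=(u_0^0,u_m^1)$.

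All edges are red. For use in (ii), the argument also allows the four closing edges to be blue.

*Step 2: an exact formula.* Take bits $\delta,\omega_0,\dots,\omega_m$ with $\omega_{j-1}+\omega_j=\delta$ for all $j$. The map

$$s^\gamma\mapsto s^{\gamma+\delta},\qquad u_j^\alpha\mapsto u_j^{\alpha+\omega_j},\qquad v_j^{\alpha\beta}\mapsto v_j^{\alpha+\omega_{j-1},\,\beta+\omega_j}$$

is an admissible automorphism. These maps act transitively on each wire and on each gate.

Write $p\in\mathcal M^{\rm MH}(G_H)$ as $Z^{-1}$ times a product of probability vectors $h_w$ on the nodes and weights $\exp\lambda^{ww'}$ on the edges. By theorem 1(i), $p$ is invariant under the automorphisms. Its main effects are therefore invariant too, so $h_w$ is the same for all nodes of a given wire or gate.

Summing over the four variables of gate $j$ gives

$$\Phi_j=\prod_{\alpha,\beta}M_j\big(x(u_{j-1}^\alpha),\,x(u_j^\beta),\,x(s_j^{\alpha+\beta}),\,x(t_j^{\alpha+\beta+1})\big),$$

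where $M_j$ is symmetric in its four arguments. Let $\Phi_j'$ be the same product with both terminal superscripts increased by 1, and put $\Phi_j^\pm=(\Phi_j\pm\Phi_j')/2$. Exchanging the two values on wire $j-1$, or on wire $j$, interchanges $\Phi_j$ and $\Phi_j'$. It thus preserves $\Phi_j^+$ and changes the sign of $\Phi_j^-$.

Let ${\rm E}$ average over the terminals and the wires $1,\dots,m-1$, with all variables independent and with laws $h_w$. Expand $\prod_j(\Phi_j^++\Phi_j^-)$. If two consecutive factors of a term have opposite superscripts, the term is odd under the exchange on the wire between them, so it averages to zero. Hence

$${\rm E}\prod_j\Phi_j=T^++T^-,\qquad T^\pm={\rm E}\prod_j\Phi_j^\pm.$$

The joint law of wires $0$ and $m$ is $R\,(T^++T^-)$, where $R$ is the product of $Z^{-1}$, their four node weights and the four closing weights. The exchange on wire $m$ preserves $R$ and $T^+$, and changes the sign of $T^-$. Therefore

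$$p_e-p_{e'}=2\sum_{x(u_0^1),\,x(u_m^1)}R\,T^-.\tag{8}$$

*Step 3: large chromatic number.* Given the terminal values, assign to each node $s$ of $H$ the ordered pair $(x(s^0),x(s^1))$, identifying all pairs with equal entries. There are $I^2-I+1$ possible labels.

If $\chi(H)>I^2-I+1$, the ends of some edge $s_jt_j$ receive the same label. Then

$$\{x(s_j^0),x(t_j^1)\}=\{x(s_j^1),x(t_j^0)\}$$

as multisets, so $\Phi_j^-=0$. Every terminal configuration has such a $j$. Thus $T^-=0$, and (8) gives $p_e=p_{e'}$.

*Step 4: small chromatic number.* Suppose that $\chi(H)\le I^2-I+1$. Number the categories $1,\dots,I$, and let $g(i)$ be $2^i$ minus the constant that makes $g$ sum to zero. Then $D_s=g(x(s^0))-g(x(s^1))$ has exactly $I^2-I+1$ possible values. Some terminal configuration therefore makes $D$ a proper colouring of $H$. For independent terminals with any positive law $\pi$,

$$\Lambda={\rm E}_\pi\prod_{st\in E(H)}(D_s-D_t)^2>0.$$

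Choose a positive $\pi$ under which the third cumulant $\kappa$ of $g$ is non-zero. Any $\pi$ close enough to the point mass at category 1 will do. Put $\sigma^2={\rm var}_\pi g$ and $\bar g=g-{\rm E}_\pi g$. Give the red edges the interaction $\theta\,g\otimes g$. If the closing edges are blue, give them $\theta\,g'\otimes g'$ for any zero-sum vector $g'$.

Let $K_j$ be the cumulant generating function of $g$ under the node law of gate $j$, so that $K_j'''(0)=\kappa+O(\theta)$. Put

$$A_\alpha=g(x(u_{j-1}^\alpha)),\quad B_\beta=g(x(u_j^\beta)),\quad C_\gamma=g(x(s_j^\gamma))+g(x(t_j^{\gamma+1})).$$

Then

$$\begin{aligned}\log\Phi_j-\log\Phi_j'&=\sum_{\alpha,\beta,\gamma}(-1)^{\alpha+\beta+\gamma}K_j\{\theta(A_\alpha+B_\beta+C_\gamma)\}\\&=\theta^3\kappa(A_0-A_1)(B_0-B_1)(C_0-C_1)+O(\theta^4),\end{aligned}$$

because a third difference annihilates polynomials of degree at most two.

Write $U_j=g(x(u_j^0))-g(x(u_j^1))$. Since $\Phi_j$ and $\Phi_j'$ are $1+O(\theta)$,

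$$\Phi_j^-=\tfrac12\theta^3\kappa\,U_{j-1}U_j(D_{s_j}-D_{t_j})+O(\theta^4).$$

Each inner wire contributes ${\rm E}_\pi U_j^2=2\sigma^2$, and each edge of $H$ occurs twice. Hence

$$T^-=(\tfrac12\theta^3\kappa)^m(2\sigma^2)^{m-1}\Lambda\,U_0U_m+O(\theta^{3m+1}).\tag{9}$$

At $\theta=0$, $R$ is the product of four copies of $\pi$. So (8) gives

$$(p_e-p_{e'})(i,l)=\theta^{3m}\kappa^m\sigma^{2m-2}\Lambda\;\pi_i\pi_l\,\bar g(i)\bar g(l)+O(\theta^{3m+1}).\tag{10}$$

This table is non-zero for small $\theta\ne0$, which proves (i).

(ii) Take two copies of $G_H$ with blue closing edges and identify their nodes $u_0^0$. Let $u$ be $u_m^0$ in the first copy and let $v$ be $u_m^1$ in the second. The shared node separates $u$ from $v$, so lemma 2 gives

$$p_{uv}(i,l)=\sum_kp_e(k,i)\,p_{e'}(k,l)/\pi_k.$$

This is symmetric whenever $p_e=p_{e'}$.

Suppose instead that $\chi(H)\le I^2-I+1$. Use the parameters of step 4, with $g'$ linearly independent of $g$ and ${\rm cov}_\pi(g,g')\ne0$. Put $\bar g'=g'-{\rm E}_\pi g'$ and $\Delta=p_e-p_{e'}$. Then $p_{uv}$ is a symmetric table minus

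$$\sum_kp_e(k,i)\,\Delta(k,l)/\pi_k.\tag{11}$$

By (6) and MH, $p_e(k,i)=\pi_k\pi_i\{1+\theta\bar g'(k)\bar g'(i)\}+O(\theta^2)$. Also $\sum_k\Delta(k,l)=0$ exactly. By (10), the leading term of (11) is therefore a non-zero multiple of $\theta^{3m+1}\pi_i\pi_l\,\bar g'(i)\bar g(l)$, which is not symmetric. ∎

For each fixed $k\ge3$, deciding whether $\chi(H)\le k$ is NP-complete (Garey *et al.*, 1976). Since $I^2-I+1\ge3$, we obtain the following.

**Corollary 2.** *For each fixed $I\ge2$, it is coNP-hard to decide whether the tables of two edges are forced to agree, even in triangle-free graphs of one colour. For each fixed $I\ge3$, it is coNP-hard to decide whether a given two-way table is forced to be symmetric.*

So for fixed $I$, unless NP = coNP, the forced equalities cannot be characterized by the existence of an isomorphism or of any other certificate checkable in polynomial time. In contrast, the problem of corollary 1 can be solved in quasi-polynomial time (Babai, 2016).

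## 6. Examples

### 6.1. Forests and cycles

Every coloured forest is block-symmetric. Under MH, each coloured edge therefore carries a symmetric table that is shared by all edges of its colour, wherever they lie in the forest. This explains the path in section 1.

MH is not equality of main effects here. On the red path 1–2–3, the common table has the form $q(i,j)=\alpha_i\alpha_j\exp\lambda^{12}(i,j)$, and

$$p(x)=q(x_1,x_2)\,q(x_2,x_3)/\pi_{x_2}.$$

The end nodes have multiplicative main effect $\alpha$, while the middle node has $\alpha^2/\pi$. The usual practice of testing MH within a QS model by equating main effects would test a different hypothesis.

Next, let $G$ be 2-connected and triangle-free, with all edges red. It is block-symmetric exactly when its automorphisms act transitively on ordered edges. Thus (4) holds for the cycles, the cube and the Petersen graph. It fails for the complete bipartite graph $K_{2,3}$ when $I\ge7$.

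### 6.2. Models for the General Social Survey

Gottard *et al.* (2011, section 5.2) model three ratings of government policy, each with three categories. The ratings form a triangle. Gender is attached by a single edge, so it can be summed out as in lemma 2.

Their model C gives the triangle one colour, and adding MH makes the ratings exchangeable. Their model B uses three colours. By the proof of theorem 2(iii), adding MH to model B forces none of the three two-way tables to be symmetric. Evidence of asymmetry thus counts against MH under model C, but need not do so under model B.

Their model 3 for four binary attitudes is a triangle with a pendant edge, all of one colour. Equation (7) is valid for $I=2$. It shows that, even under MH, the pendant edge generally has a different table from the edges of the triangle.

## 7. Discussion

Under marginal homogeneity, the distribution on a block depends only on $\pi$ and on the interactions in that block. This is why the relevant symmetries are isomorphisms between hulls, which need not extend to the whole graph. Theorem 1 shows that they account for every equality of tables that is forced regardless of the number of categories.

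We have not determined the best bound on $I$ in theorem 1(ii). Taking $H$ complete on $I^2-I+2$ nodes in theorem 3 gives a graph with $O(I^4)$ nodes and an equality that is forced with $I$ categories but not with $I+1$. The worst-case requirement therefore lies between a constant times $N^{1/4}$ and $N+2$. We also do not know whether three categories suffice in theorem 2(ii) for graphs that are not decomposable.

The construction of section 5 also bears on partition functions. Delete the closing edges of $G_H$ and identify wire $m$ with wire $0$, either directly or with its two nodes exchanged. With common node weights and common symmetric edge weights, the two partition functions are averages of $T^++T^-$ and $T^+-T^-$ over equal values on the end wires. They coincide when $\chi(H)>I^2-I+1$. By (9), with all node laws equal to $\pi$, they differ for large $I$, so the graphs are not isomorphic. This gives, for every fixed number of states, pairs of the kind conjectured by Markström (2014, conjecture 5.2).

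## Appendix: graph theory

A *block* is a maximal connected subgraph with no cut node of its own. Every edge and every cycle lies in exactly one block. In a block with at least three nodes, any two nodes lie on a common cycle, and so do any two edges. A graph is *decomposable* if every cycle of length at least four has a chord. Below, $F$ is the hull of a list $a$.

**(A1)** *Every component of $G-F$ has at most one neighbour in $F$.*

Add a node $r$ joined to all nodes of $a$. Then $F\cup\{r\}$ is the set of nodes in the blocks containing $r$. Suppose that a path with non-empty interior outside $F$ joins two distinct nodes of $F$. Complete it to a cycle by a path in the union of those blocks. The cycle shares an edge with a block containing $r$, so it lies in that block. This contradicts the choice of its interior.

**(A2)** *Every non-empty set $S$ of nodes of $F$ disjoint from $a$ has at least two neighbours in $F\setminus S$.*

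A node of $S$ lies on a path in $F$ with both ends in $a$. Follow that path in each direction until it first leaves $S$. The two nodes reached are distinct.

**(A3)** *The hull of a complete set with at least two nodes is its block.*

A path between two nodes of a block stays in the block. Conversely, joining a new node $r$ to two nodes of the complete set extends the block to a 2-connected graph. In that graph every node lies on a cycle through $r$, and hence every node of the block lies on a path between the two chosen nodes.

**(A4)** *In a block of a decomposable graph, any two distinct edges are linked by a sequence of triangles in which consecutive triangles share an edge. Moreover, the block has a node whose neighbours in the block form a complete set.*

For the first statement, take a cycle through the two edges and use induction on its length. A chord splits a cycle of length at least four into two shorter cycles that share the chord. The second statement is the theorem of Dirac (1961) that every decomposable graph has a simplicial node, applied to the block.
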